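# Two-variable Logic with Generalised Quantifiers and a Linear Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite satisfiability of two-variable logic over linearly ordered structures with arbitrary unary and binary predicates. The logic is extended with quantifiers that bind one variable and test whether a word emitted by the witnesses belongs to a given language. Examples are counting, modulo counting, group quantifiers and selection of the least witness. For regular languages we obtain a complete classification. If all their syntactic monoids are unions of groups, the problem is decidable. If all are commutative and one is not a union of groups, it is Ackermann-complete. Otherwise it is undecidable. In the presence of counting quantifiers the classification covers all languages: such a quantifier can be added to two-variable logic with counting and a linear order, without losing decidability, exactly when its language is regular and commutative. The decidability proof for unions of groups rests on a new well-quasi-ordering theorem for words.

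## 1. Introduction

The two-variable fragment $\mathrm{FO}^2$ is among the best understood decidable fragments of first-order logic. Its satisfiability and finite satisfiability problems are NExpTime-complete [9]. It cannot count witnesses and it cannot axiomatise a linear order, but either feature alone can be added at no cost. Finite satisfiability remains NExpTime-complete for the extension $\mathrm{C}^2$ with counting quantifiers [10, 22, 23]. The same holds for $\mathrm{FO}^2$ with a linear order [21], also together with its successor [26]. The corresponding results for two orders are surveyed and completed in [2].

Charatonik and Witkowski [5] combined the two features. They proved that finite satisfiability of $\mathrm{C}^2$ with a linear order and other binary predicates is decidable, and equivalent to emptiness of multicounter automata. The latter problem is now known to be Ackermann-complete [6, 15, 16].

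Other quantifiers have mostly been studied in the absence of either the order or the other binary predicates. Without an order, ultimately periodic counting is decidable [3], comparison of cardinalities is undecidable [11], and several restricted forms of Presburger quantification are decidable [4]. On words, where the only binary predicates come from the order, modulo counting gives an ExpSpace-complete problem [18].

The theorem of [5] raises two questions. Which property of counting brings in multicounter automata? And which quantifiers can replace counting, or be added to it? The second question has a wide scope, because on an ordered structure a quantifier can read its witnesses from left to right. Every language $L$ gives such a quantifier $Q_L$. Each element $y$ emits a word, possibly empty, that depends on the formulas satisfied by $(x,y)$, and $Q_L$ asks whether the concatenation belongs to $L$. This covers all relativised Lindström quantifiers [17] with unary arguments. For regular $L$ one obtains the monoid quantifiers of [1].

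In this paper we answer both questions for all regular quantifiers, and for all quantifiers $Q_L$ added to $\mathrm{C}^2$. Say that $L$ *detects uniqueness* if some word $w$ is syntactically inequivalent to each of $w^2,w^3,\dots$. A regular language fails to do so exactly when its syntactic monoid is a union of groups. For finite satisfiability of $\mathrm{FO}^2$ with a linear order, its successor, other unary and binary predicates, and a set of quantifiers $Q_L$, we prove the following (Theorem 6.1).

1. If all the languages are regular and none detects uniqueness, the problem is decidable.
2. If all are regular and commutative and one detects uniqueness, it is Ackermann-complete.
3. If one detects uniqueness and one is non-commutative or non-regular, it is undecidable.

The cases also differ in expressive power. The words spelled by the models of a sentence form precisely the regular languages in the first case, and precisely the languages of multicounter automata in the second. In the third case every recursively enumerable language arises.

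Thus there are exactly two maximal decidable sets of regular quantifiers. One consists of the combinations of threshold and modulo counting, and it extends the logic of [5]. No further quantifier $Q_L$, regular or not, can be added to it. The other contains the quantifiers of all finite groups, together with statements such as "the least $y$ with $R(x,y)$ satisfies $\psi(x,y)$". We know of no earlier decidability result for non-commutative quantifiers with free binary predicates. Adding $\exists^{=1}$ to any non-commutative quantifier gives undecidability.

The results have two limits. In the first case we obtain an algorithm but no explicit complexity bound. We also leave unclassified the sets that contain a non-regular language but no language that detects uniqueness.

The first case needs a new technique. With a finite monoid we associate a quasi-order on words, the *copy order*, and prove that it is a well-quasi-order exactly when the monoid is a union of groups. It follows that a matrix over such a monoid can be replaced by one with boundedly many distinct rows and the same row and column products. Hence only a bounded amount of information crosses any cut of a model, however many binary edges cross it.

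The use of well-quasi-orders to prove regularity is a classical method [8]. Kunc [14] characterised the finite semigroups for which a different order, defined by a single morphism, is a well-quasi-order. For the three-element monoid that remembers the first letter of a word, the copy order is the ordering by ordered surjections used in [24]. The closest result in spirit is due to Guha, Manuel and Rishal [13], who classify monoids by the decidability of a two-variable logic on data words. Their monoids define atomic predicates rather than quantifiers, and their logic has no free binary predicates.

## 2. Preliminaries

All structures are finite and non-empty. Signatures consist of unary and binary predicates. They contain the symbols $<$ and $+1$, interpreted as a strict linear order and its successor relation. Equality is available.

**Definition 2.1.** Let $L\subseteq A^*$ be a language over a finite alphabet. For words $w_1,\dots,w_k\in A^*$ and formulas $\psi_1,\dots,\psi_k$ with free variables among $x,y$, the expression
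$$Q_L\,y\,[\psi_1\mapsto w_1,\dots,\psi_k\mapsto w_k]$$
is a formula in which $y$ is bound. To evaluate it at $x=a$, list the elements $b$ in increasing order. The element $b$ *emits* $w_i$ for the least $i$ such that $\psi_i(a,b)$ holds, and emits the empty word if there is no such $i$. The formula is true if the concatenation of the emitted words belongs to $L$. The roles of $x$ and $y$ may be exchanged.

For a set $\mathcal L$ of languages, $\mathrm{FO}^2(\mathcal L)$ is two-variable first-order logic extended with $Q_L$ for all $L\in\mathcal L$. The languages $\{a^j\mid j\ge k\}$ give the counting quantifiers. We write $\mathrm C^2(\mathcal L)$ when all of these are added to $\mathcal L$. Regular languages in the input of an algorithm are given by finite automata.

We write $w\sim_L w'$ if $uwv\in L\Leftrightarrow uw'v\in L$ for all $u,v\in A^*$. The quotient $A^*/{\sim_L}$ is the *syntactic monoid* of $L$. It is finite if and only if $L$ is regular, and $L$ is called *commutative* if this monoid is. A word has *infinite order* in $L$ if its powers are pairwise inequivalent. Otherwise it has *finite order*.

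**Definition 2.2.** A language $L$ *detects uniqueness* if there is a word $w$ such that $w\not\sim_L w^j$ for all $j\ge2$.

A finite monoid $N$ is *completely regular* if there is $t\geq 1$ such that $m^{t+1}=m$ for all $m\in N$. Equivalently, $N$ is a union of groups. A regular language detects uniqueness if and only if its syntactic monoid is not completely regular.

For example, the language $\{a\}$ of the quantifier $\exists^{=1}$ detects uniqueness. The word problem of a finite group does not. Neither does $a\{a,b\}^*$, the language of the least-witness quantifier.

A *machine* is a nondeterministic finite automaton whose transitions read at most one input letter and carry at most one storage instruction. The storage is initially empty. We use three kinds of storage.

- A *multicounter automaton* increments and decrements counters over $\mathbb N$ and has no zero tests. It accepts in a final state with all counters equal to zero. Its emptiness problem is the reachability problem for vector addition systems, which is in Ackermann [16] and Ackermann-hard [6, 15].
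- A *queue automaton* pushes and pops symbols in a first-in, first-out queue. It accepts in a final state with an empty queue.
- A *two-counter machine* has two counters with increments, decrements and zero tests. It accepts in a final state.

Machines of each of the last two kinds effectively simulate Turing machines (see e.g. [19]). So they accept all recursively enumerable languages and their emptiness problems are undecidable.

Finally, let the letters of an alphabet $\Delta$ be unary predicates, and let $\varphi$ imply that no element satisfies two of them. Reading these letters in increasing order, and skipping unlabelled elements, turns each model of $\varphi$ into a word over $\Delta$. The set of these words is the language *described* by $\varphi$.

## 3. Hardness of logics that detect uniqueness

### 3.1. Encoding runs

Let $M$ be a machine. We may assume that every accepting run begins with a transition that has no storage instruction. Introduce a unary predicate for each transition, and call the elements that satisfy one of them *steps*. There is an $\mathrm{FO}^2$ sentence $\mathit{run}_M$ stating the following.

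- The steps form a non-empty interval that contains neither the least nor the greatest element. Each step carries exactly one transition.
- The first step starts in the initial state and has no storage instruction. Consecutive steps agree on the state, and the last step ends in a final state.
- Each input letter holds exactly at the steps that read it.

If $M$ has no storage, $\mathit{run}_M$ describes its language. So every regular language is described in $\mathrm{FO}^2(\emptyset)$. For other machines we have to add a sentence saying that the storage instructions are executed correctly. In this section all formulas are interpreted in models of $\mathit{run}_M$.

For fixed words $u,v$ we can let the least element emit $u$ and the greatest element emit $v$. In this way $Q_L$ tests whether $uzv\in L$, where $z$ is the word emitted by the steps.

**Lemma 3.1.** *Suppose that $L$ detects uniqueness by a word $w$ of finite order. Then "exactly one step $y$ satisfies $\psi(x,y)$" is expressible with $Q_L$.*

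*Proof.* We have $w^j\not\sim_L w$ for all $j\ne1$. For $j=0$ this holds because $\varepsilon\sim_L w$ would imply $w\sim_L w^2$. The words $w^j$ with $j\neq1$ lie in finitely many classes. For each of these classes choose a pair $(u,v)$ that distinguishes it from $w$.

Let the steps satisfying $\psi$ emit $w$, so that together they emit some power $w^j$. For each chosen pair, state that $uw^jv\in L$ has the same truth value as $uwv\in L$. This conjunction holds if and only if $j=1$. ∎

Under the assumption of the lemma we can therefore say that a binary predicate is an injection, or a bijection, between two definable sets of steps. The next encoding is the one of [5, Section 5].

**Proposition 3.2.** *Suppose that $L$ detects uniqueness by a word of finite order. For a multicounter automaton one can compute in polynomial time an $\mathrm{FO}^2(\{L\})$ sentence describing its language.*

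*Proof.* For each counter, add to $\mathit{run}_M$ the statement that a fresh binary predicate is a bijection from its increments to its decrements, mapping each increment to a later step. Such a bijection exists if and only if the counter never becomes negative and ends at zero. ∎

### 3.2. Non-commutative quantifiers

A non-commutative quantifier lets an element compare two of its witnesses. We show that this suffices to force a bijection to be increasing, which turns the counters of Proposition 3.2 into a queue.

**Proposition 3.3.** *Suppose that $L$ detects uniqueness by a word of finite order and that $L'$ is not commutative. For a queue automaton one can compute an $\mathrm{FO}^2(\{L,L'\})$ sentence describing its language.*

*Proof.* Choose words $u,v,z,z'$ with $uzz'v\in L'$ and $uz'zv\notin L'$. Suppose that, for a given $x$, each of $\psi(x,y)$ and $\psi'(x,y)$ holds for exactly one $y$, and that these two witnesses are distinct steps. Let them emit $z$ and $z'$ respectively. Then $Q_{L'}$ expresses that the witness of $\psi$ precedes the witness of $\psi'$.

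Add to $\mathit{run}_M$ the following conditions on fresh binary predicates $F$ and $G$, which we write as functions.

1. $F$ is a bijection from the push steps to the pop steps. For every push step $x$ we have $x<F(x)$, and $F(x)$ pops the symbol pushed by $x$.
2. $G$ is an injection from the push steps other than the last one to the pop steps. The relations $F$ and $G$ are disjoint.
3. $F(x)<G(x)$ for every $x$ in the domain of $G$.
4. $G^{-1}(x)<F^{-1}(x)$ for every $x$ in the range of $G$.

Conditions 1 and 2 are expressible by Lemma 3.1. Given these, Conditions 3 and 4 compare two distinct unique witnesses, so they are expressible too.

A sequence of queue instructions leads from the empty queue to the empty queue if and only if some increasing $F$ satisfies Condition 1. Given such an $F$, let $s(x)$ be the next push step after $x$. Then $G=F\circ s$ satisfies Conditions 2–4.

Conversely, assume Conditions 1–4. Let $p_1<\dots<p_n$ be the push steps and put $s=F^{-1}\circ G$. This map is injective, and $s(p_i)>p_i$ for all $i<n$ by Condition 4. Downward induction on $i$ gives $s(p_i)=p_{i+1}$; this is the argument by which [5, Section 3] defines the successor. Condition 3 now gives $F(p_i)<G(p_i)=F(p_{i+1})$. So $F$ is increasing. ∎

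### 3.3. Words of infinite order

A word of infinite order yields a zero test. We first need a variant of an argument of Morse and Hedlund [20].

**Lemma 3.4.** *Let $w$ have infinite order in $L$. For every $n\ge0$ there are words $u,v,u',v'$ such that the statements $uw^iv\in L$ and $u'w^iv'\in L$ have the same truth value for $0\le i<n$ and different truth values for $i=n$.*

*Proof.* For $n=0$ it suffices to note that $L$ is neither empty nor $A^*$. Suppose that the claim fails for some $n\ge1$.

Fix $u,v$ and let $b_i$ be the truth value of $uw^iv\in L$. Apply the assumption to the pairs $(uw^i,v)$ and $(uw^j,v)$. It shows that if the windows $b_i\dots b_{i+n-1}$ and $b_j\dots b_{j+n-1}$ are equal, then $b_{i+n}=b_{j+n}$. So each window determines the next one. There are at most $2^n$ windows, hence $b_t=b_{2t}$ for $t=(2^n)!$. As $t$ does not depend on $u$ and $v$, we get $w^t\sim_L w^{2t}$, a contradiction. ∎

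**Proposition 3.5.** *Suppose that some word $w$ has infinite order in $L$. For a two-counter machine one can compute an $\mathrm{FO}^2(\{L\})$ sentence describing its language. The sentence has no binary predicates other than $<$ and $+1$.*

*Proof.* We treat each counter separately. Use fresh unary predicates to spell two arbitrary words $u,u'$ on the elements before the steps, and two arbitrary words $v,v'$ on the elements after the steps. Each element carries at most one letter of each word.

Let $n$ be the total number of increments of the counter. For a step $x$, let $\mathit{val}(x)\in\mathbb Z$ be the number of increments minus the number of decrements among the steps $y\le x$. Let the increments $y>x$ and the decrements $y\le x$ emit $w$. Together they emit $w^{n-\mathit{val}(x)}$. So there is a formula $Z(x)$ saying that exactly one of the words
$$u\,w^{n-\mathit{val}(x)}\,v,\qquad u'\,w^{n-\mathit{val}(x)}\,v'$$
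belongs to $L$. In a given structure the truth of $Z(x)$ depends only on $\mathit{val}(x)$. Add the following conditions to $\mathit{run}_M$.

1. $Z$ holds at the first step.
2. $Z$ fails at every increment.
3. $Z$ fails at the predecessor of every decrement.
4. $Z$ holds at every zero test.

Consider a model. By Condition 1, $Z(x)$ holds whenever $\mathit{val}(x)=0$. By Condition 3, the value therefore never becomes negative. If a value $j>0$ occurs, the first step with value $j$ is an increment. So, by Condition 2, $Z$ fails at all steps with value $j$. Thus $Z(x)$ is equivalent to $\mathit{val}(x)=0$, and the zero tests are correct by Condition 4.

Conversely, in an accepting run with $n$ increments all values lie between $0$ and $n$. Take $u,v,u',v'$ from Lemma 3.4 for this $n$. Then $Z(x)$ is equivalent to $\mathit{val}(x)=0$, and Conditions 1–4 hold. ∎

## 4. Satisfiability with regular commutative quantifiers

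In this section we reduce finite satisfiability to emptiness of multicounter automata. We start with a normal form that will also be used in Section 5.

### 4.1. Normal form

Fix a signature. The *1-type* of an element $a$ is the set of atoms in the variable $x$ that $a$ satisfies. The *type* $\mathrm{tp}(a,b)$ of a pair of elements, possibly equal, is the set of atoms in the variables $x,y$ that the pair satisfies. Let $T$ be the finite set of all possible types. For $\tau\in T$, let $\tau^{-1}$ be obtained by exchanging $x$ and $y$.

To define a structure on an ordered set it suffices to choose the 1-types of the elements and the types of the pairs $a<b$. The latter must agree with the 1-types, the order and the successor.

If $b_1<\dots<b_n$ are the elements of a structure, the *row* of $a$ is the word
$$\mathrm{row}(a)=\mathrm{tp}(a,b_1)\cdots\mathrm{tp}(a,b_n)\in T^*.$$

**Lemma 4.1.** *Let $\varphi$ be a sentence all of whose languages are regular. One can compute in elementary time an extension of its signature, a finite monoid $N$, a morphism $h\colon T^*\to N$ and a set $P\subseteq N$ with the following properties.*

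1. *The models of $\varphi$ are the reducts of the structures in which $h(\mathrm{row}(a))\in P$ for all $a$.*
2. *$N$ has the form $N_0\times(2^T,\cup)$, and the second component of $h(z)$ is the set of letters of $z$.*
3. *If all languages in $\varphi$ are commutative, so is $N$. If none of them detects uniqueness, $N$ is completely regular.*

*Proof.* Express $\forall$ by $\exists$, and regard $\exists$ as the quantifier of the language $a^+$, whose syntactic monoid is commutative and idempotent. Working from the inside out, replace each quantified subformula by a fresh unary predicate $U$, applied to the variable that the quantifier does not bind. Record its definition
$$\forall x\,\big(U(x)\leftrightarrow Q_L\,y\,[\psi_1\mapsto w_1,\dots,\psi_k\mapsto w_k]\big),$$
in which the $\psi_i$ are quantifier-free. In the end $\varphi$ becomes a quantifier-free formula $\varphi'(x,y)$. Under the definitions, $\varphi$ is equivalent to $\forall x\,\varphi'(x,x)$.

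In each definition, the word emitted by $b$ at $x=a$ depends only on $\mathrm{tp}(a,b)$. This gives a morphism from $T^*$ to the syntactic monoid of $L$, whose value on $\mathrm{row}(a)$ determines the truth of the right-hand side. Let $N_0$ be the product of these monoids, and define $h$ componentwise.

The value $h(\mathrm{row}(a))$ also determines the 1-type of $a$, through its second component. So it determines whether all definitions and $\varphi'(x,x)$ hold at $a$, and this defines $P$. Property 3 holds because both kinds of monoids are closed under finite products and include $(2^T,\cup)$. ∎

We call the structures in property 1 *good*. The second component of an element of $N$ is its *content*. The *word* of a structure is the sequence of its 1-types, and $W$ denotes the set of words of good structures. Thus $\varphi$ is finitely satisfiable if and only if $W\neq\emptyset$. The language described by $\varphi$ is obtained from $W$ by renaming and erasing letters.

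### 4.2. Censuses and kings

For the rest of Section 4 assume that $N$ is commutative. Put $t=|N|!$, so that $m^{2t}=m^t$ for all $m\in N$. Write $i\approx j$ if $i=j$, or if $i,j\ge t$ and $i\equiv j\pmod t$. Then $i\approx j$ implies $m^i=m^j$.

A *census* is a function $c\colon T\to\{0,\dots,2t-1\}$. It is *accepting* if $\prod_\tau h(\tau)^{c(\tau)}\in P$. The census $c_a$ of an element $a$ counts the occurrences of each type in $\mathrm{row}(a)$ up to $\approx$. A structure is good if and only if all its elements have accepting censuses.

A type $\tau$ is *abundant* in $c$ if $c(\tau)\ge t$. A *filler* for a pair of censuses $(c,c')$ is a type $\tau$ that contains $x<y$ but not $+1(x,y)$, such that $\tau$ is abundant in $c$ and $\tau^{-1}$ is abundant in $c'$. Intuitively, a filler may be used any number of times, as long as we keep track of this number modulo $t$. Fillers take the place of the silent types of [5], and the next lemma adapts an argument from that paper.

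Put $r=2t|T|$. In a structure, call the first $r$ and the last $r$ elements of each census *kings*. There are at most $\kappa=2r(2t)^{|T|}$ of them. A pair $(a,b)$ is *open* if $a$ and $b$ are distinct and non-adjacent, and neither is a king. All other pairs are *fixed*.

**Lemma 4.2.** *If $a<b$ is an open pair, then $(c_a,c_b)$ has a filler.*

*Proof.* There are $r$ elements of census $c_a$ before $a$ and $r$ elements of census $c_b$ after $b$. They form $r^2$ pairs of non-adjacent elements. A row has at most $(t-1)|T|$ entries that are not abundant in its census. Since $2r(t-1)|T|<r^2$, the type of one of these pairs is a filler. ∎

Fix a filler for each pair of censuses that has one. For an open pair $a<b$, the *default type* of $(a,b)$ is the filler fixed for $(c_a,c_b)$. The default type of $(b,a)$ is its inverse.

### 4.3. Sketches

A sketch keeps the part of a structure that a finite automaton can check.

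**Definition 4.3.** A *sketch* is a non-empty word in which each position $a$ carries:

- a 1-type;
- an accepting census $c_a$, such that every $\tau$ with $c_a(\tau)>0$ gives $x$ this 1-type;
- a flag saying whether $a$ is a king, which determines the open and fixed pairs as above;
- a type for each fixed pair $(a,b)$, where $b$ is named as $a$ itself, its predecessor, its successor or the $i$-th king;
- a vector $D_a\in\mathbb Z_t^T$.

There must be at most $\kappa$ kings. The recorded types must agree with the 1-types, the order, the successor and each other. For each open pair $a<b$, the pair $(c_a,c_b)$ must have a filler. Finally, $D_a(\tau)$ must be the number, modulo $t$, of open pairs $(a,b)$ with default type $\tau$.

Sketches are recognised by a nondeterministic finite automaton of elementary size. It guesses in advance the labels of the kings and, modulo $t$, the number of non-kings of each census. While reading, it remembers the labels of the neighbouring positions, the number of kings passed, and the number up to $\approx$ of earlier non-kings of each census.

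**Definition 4.4.** A *completion* of a sketch is a symmetric set $E$ of open pairs, together with a type for each pair in $E$. These types must agree with the 1-types, the order, the successor and each other, and must satisfy the following condition for every position $a$ and every $\tau\in T$.

Let $e_a(\tau)$ be the number of pairs $(a,b)$ that are fixed or belong to $E$, and that have type $\tau$. Let $f_a(\tau)$ be the number of pairs $(a,b)\in E$ with default type $\tau$. Then
$$
\begin{cases}
e_a(\tau)=c_a(\tau) & \text{if } c_a(\tau)<t,\\[2pt]
e_a(\tau)\ge t\ \text{ and }\ e_a(\tau)+D_a(\tau)-f_a(\tau)\equiv c_a(\tau)\pmod t & \text{if } c_a(\tau)\ge t.
\end{cases}\tag{$*$}
$$

**Lemma 4.5.** *$W$ is the set of sequences of 1-types of the sketches that have a completion.*

*Proof.* A good structure yields a sketch by Lemma 4.2. Let $E$ consist of all open pairs, with their actual types. Then $f_a\equiv D_a\pmod t$ and $e_a$ counts the whole row of $a$, so $(*)$ holds.

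Conversely, take a completion and give the open pairs outside $E$ their default types. These types are abundant at both ends, so they agree with the 1-types and we obtain a structure. The row of $a$ has $e_a(\tau)+d$ occurrences of $\tau$, where $d$ counts the newly assigned pairs $(a,b)$ of type $\tau$. If $c_a(\tau)<t$ then $d=0$. In any case $d\equiv D_a(\tau)-f_a(\tau)\pmod t$. By $(*)$, the census of $a$ is $c_a$, which is accepting. ∎

### 4.4. The automaton

**Proposition 4.6.** *If $N$ is commutative, one can compute in elementary time a multicounter automaton accepting $W$.*

*Proof.* The automaton guesses a sketch above its input, checks it with the finite automaton of Section 4.3, and builds a completion from left to right. The *record* of a position $a$ consists of its label, the current value of $e_a$ up to $\approx$, and the current value of $f_a$ modulo $t$. There are elementarily many records, and the final record of $a$ determines whether $(*)$ holds.

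For each record $\rho$ there are two counters, $\mathit{Old}[\rho]$ and $\mathit{Used}[\rho]$. As in [5], the second family prevents a pair from receiving two types. A position $b$ is processed as follows.

1. The record of $b$ is created in the finite control, with the contributions of its fixed pairs.
2. If $b$ is not a king, the following is repeated any number of times. Decrement some $\mathit{Old}[\rho]$, where $\rho$ is the record of a non-king $a$. Choose an admissible type for the open pair $(a,b)$ and update both records. Increment $\mathit{Used}[\rho']$, where $\rho'$ is the new record of $a$.
3. Any number of units are moved from counters $\mathit{Used}[\rho]$ to the corresponding counters $\mathit{Old}[\rho]$.
4. The record of the predecessor of $b$, if there is one, is moved from the finite control to $\mathit{Old}$. The record of $b$ stays in the finite control.

At the end the last record is moved to $\mathit{Old}$. The automaton may then decrement any counters whose records satisfy $(*)$.

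Each unit in the counters represents one earlier position. While $b$ is processed, its predecessor is not in the counters, and no position can be selected twice. So the selected pairs form a set $E$ of open pairs with one type each. If all counters can be emptied, then $(*)$ holds everywhere and $E$ is a completion. Conversely, every completion is produced by a run that empties $\mathit{Used}$ in each execution of item 3. The claim follows from Lemma 4.5. ∎

## 5. Satisfiability with completely regular quantifiers

We now show that $W$ is regular when $N$ is completely regular, and we compute a bound on the size of its minimal automaton. If a structure is cut in two, the types that cross the cut form a matrix. The two halves see only the products of its rows and columns. We therefore study which sequences of products can occur together.

### 5.1. The copy order

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has positions $i<j$ whose entries are in non-decreasing order. We use the following standard facts about wqos.

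- Every infinite sequence has an infinite non-decreasing subsequence.
- Finite unions and finite Cartesian products of wqo sets are wqo.
- There is no infinite strictly decreasing chain of downward closed sets.
- Every set $S$ has a finite subset $S_0$ such that each element of $S$ is above an element of $S_0$.

Fix a finite monoid $N$ and a non-empty finite alphabet $\Gamma$. Intuitively, $u\preceq v$ means that $v$ is made of copies of the positions of $u$, arranged in a way that $N$ cannot tell from the original.

**Definition 5.1.** Let $u=a_1\cdots a_n$ and $v=b_1\cdots b_l$ be words in $\Gamma^+$. We write $u\preceq v$ if there is a map $p\colon\{1,\dots,l\}\to\{1,\dots,n\}$ such that $b_j=a_{p(j)}$ for all $j$, and
$$m_{p(1)}\cdots m_{p(l)}=m_1\cdots m_n\qquad\text{for all } m_1,\dots,m_n\in N.$$
We call $\preceq$ the *copy order*.

The elements $m_i$ are chosen independently, even at positions that carry the same letter. The copy order is reflexive and transitive. It is also compatible with concatenation: $u\preceq v$ and $u'\preceq v'$ imply $uu'\preceq vv'$. Hence the concatenation of two wqo sets of words is wqo.

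In the next two lemmas we assume that $m^{t+1}=m$ for all $m\in N$, where $t\ge1$. For $u,v\in\Gamma^+$ write $u\equiv v$ if $u$ and $v$ contain the same letters and have the same image under every morphism $\Gamma^*\to N$. This is a congruence of finite index. The first lemma uses an absorption argument in the style of Green and Rees [12].

**Lemma 5.2.** *Let $w\in\Gamma^+$, and let $z_1\equiv\dots\equiv z_t$ be words that contain only letters of $w$. Then $w\preceq wz_1wz_2\cdots wz_tw$.*

*Proof.* We first show that if $e=m_1\cdots m_n$ and $f$ is a product of elements of $\{m_1,\dots,m_n\}$, then
$$(ef)^te=e.\tag{1}$$
For all $b,m,c\in N$ we have $bmc=b(mc)^{t+1}\in bmc\,m\,N$. In other words, $d\in dmN$ whenever $m$ is a factor of $d$. Applying this to the factors of $f$ one after another gives $e=efg$ for some $g\in N$. Hence $(ef)^te=(ef)^{t+1}g=efg=e$.

Now let $w=a_1\cdots a_n$. Let $p$ map each copy of $w$ identically onto $w$. Let it map each position of a word $z_i$ to the first position of $w$ that has the same letter. For any $m_1,\dots,m_n$, the products contributed by the $z_i$ are their images under one morphism $\Gamma^*\to N$. So they are all equal to one element $f$. The total product is $(ef)^te$ with $e=m_1\cdots m_n$, and (1) applies. ∎

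The next lemma is the central step. It adapts the proof of Higman's lemma by greedy matching. We match pairs of adjacent factors instead of single factors, because Lemma 5.2 inserts new material only between copies of the same word.

**Lemma 5.3.** *Let $C$ be a class of $\equiv$ that is closed under concatenation. If $X\subseteq C$ is wqo under $\preceq$, then so is $X^+$.*

*Proof.* The *joints* of a factorisation $w_1\cdots w_n$ with $w_i\in X$ are the pairs $(w_i,w_{i+1})$. Order $X\times X$ componentwise. For a downward closed $D\subseteq X\times X$, let $X_D$ be the set of words in $X^+$ that have a factorisation with all joints in $D$. We prove that $X_D$ is wqo by well-founded induction on $D$. The case $D=X\times X$ is the lemma.

Take an infinite sequence in $X_D$ and fix such a factorisation of each entry. If infinitely many entries have a single factor, we are done because $X$ is wqo. Otherwise pass to a subsequence in which every entry has at least two factors, the first factors are non-decreasing, and the last factors are non-decreasing. Let $u=w_1\cdots w_n$ be its first entry. Let $s_1,\dots,s_q$ be the list of joints of $u$ from left to right, with each joint repeated $4t+1$ times.

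For each later entry $v$, scan the joints of $v$ from left to right. Match $s_1$ to the first joint above it, then $s_2$ to the first subsequent joint above it, and so on.

*Case 1: for some $v$ the whole list is matched.* For each $i<n$, cut $v$ at the joint matched to the middle copy of $(w_i,w_{i+1})$. This gives $v=v_1\cdots v_n$, where each piece $v_i$ is a product of consecutive factors of $v$.

The first and the last factor of $v_i$ are above $w_i$. At the cuts this follows from the matching, and at the two ends of $v$ from the choice of the subsequence. Moreover, $v_i$ has at least $2t+1$ factors above $w_i$. For $i<n$ these are the left components of the joints matched to the first $2t+1$ copies of $(w_i,w_{i+1})$. For $i=n$ they are the right components of the joints matched to the last $2t+1$ copies of $(w_{n-1},w_n)$.

Among all factors of $v_i$ that are above $w_i$, select those numbered $1,3,\dots,2t-1$ and the last one. No two selected factors are adjacent. Therefore
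$$v_i=w^{(0)}z_1w^{(1)}\cdots z_tw^{(t)},$$
where $w_i\preceq w^{(j)}$ and $z_j\in X^+\subseteq C$ for all $j$. Since $w_i\in C$, the words $z_j$ have the same letters as $w_i$. Lemma 5.2 gives
$$w_i\preceq w_iz_1w_i\cdots z_tw_i\preceq v_i.$$
Hence $u\preceq v$.

*Case 2: for every later $v$ the matching stops early.* Cut $v$ at the matched joints. There are at most $q$ pieces, and no joint inside the $j$-th piece is above $s_j$. So the $j$-th piece belongs to $X_{D_j}$, where
$$D_j=\{d\in D\mid d\text{ is not above }s_j\}.$$
The set $D_j$ is downward closed, and it is a proper subset of $D$ because $s_j\in D\setminus D_j$. By induction each $X_{D_j}$ is wqo. All later entries lie in $\bigcup_{j\le q}X_{D_1}\cdots X_{D_j}$, which is wqo. So two of them are in non-decreasing order. ∎

We combine this lemma with Simon's factorisation forest theorem. Factorisation theorems of this kind have also been used to obtain well-quasi-orders on graphs [7].

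**Theorem 5.4.** *The copy order is a well-quasi-order on $\Gamma^+$ if and only if $N$ is completely regular.*

*Proof.* Let $N$ be completely regular. Define $X_0=\Gamma$ and
$$X_{i+1}=X_i\ \cup\ X_iX_i\ \cup\ \bigcup_C\,(X_i\cap C)^+,$$
where $C$ ranges over the classes of $\equiv$ that are closed under concatenation. Simon's theorem [25] states that, for every congruence of finite index on $\Gamma^+$, this sequence reaches $\Gamma^+$ after finitely many steps. Each $X_i$ is wqo, by induction and Lemma 5.3.

If $N$ is not completely regular, take $m\in N$ with $m\ne m^j$ for all $j\ge2$, and a letter $a$. Suppose that $a^n\preceq a^l$ with $n<l$. The map $p$ takes some value $i$ exactly $j\ge2$ times. Setting $m_i=m$ and all other elements to $1$ gives $m^j=m$, a contradiction. So the sequence $a,a^2,a^3,\dots$ has no non-decreasing pair. ∎

### 5.2. Matrices and their margins

Let $T$ be a finite alphabet, let $N$ be a finite completely regular monoid, and let $g,g'\colon T^*\to N$ be morphisms. We consider matrices over $T$ with at least one row and one column. The *margins* of a matrix $B$ are the pair $(u,v)$ of words over the alphabet $N$ defined as follows. The letter $u_i$ is the image under $g$ of the $i$-th row, read from left to right. The letter $v_j$ is the image under $g'$ of the $j$-th column, read from top to bottom.

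Let $R$ be the set of margins of all matrices. Let $R_k$ be the set of margins of matrices with at most $k$ distinct rows.

**Lemma 5.5.** *There is $k$ such that $R=R_k$.*

*Proof.* We use the copy order with $\Gamma=N$. Let $B$ have margins $(u,v)$, and let $u\preceq u'$ and $v\preceq v'$ by maps $p$ and $p'$. Define
$$B'[i,j]=B[p(i),p'(j)].$$
By the identity satisfied by $p'$, row $i$ of $B'$ has the same image under $g$ as row $p(i)$ of $B$. This image is $u_{p(i)}=u'_i$. The same argument applies to columns. So $B'$ has margins $(u',v')$, and it has at most $|u|$ distinct rows.

By Theorem 5.4, there are finitely many pairs $(u,v)\in R$ such that every pair in $R$ is above one of them. Let $k$ be the greatest length of their first components. ∎

This proof gives no bound on $k$. However, a suitable value can be recognised.

**Theorem 5.6.** *Given $T$, $N$, $g$ and $g'$ as above, one can compute a number $k$ with $R=R_k$, and regular languages $K_1,K'_1,\dots,K_q,K'_q$ such that $R=\bigcup_{i\le q}K_i\times K'_i$.*

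*Proof.* We first compute such a representation of $R_k$, for any given $k$. A matrix with at most $k$ distinct rows has at most $l=|T|^k$ distinct columns. So these matrices are exactly those of the form
$$B[i,j]=B_0[r_i,s_j],$$
where $B_0$ is a $k\times l$ matrix, $r_1\cdots r_m\in\{1,\dots,k\}^+$ and $s_1\cdots s_n\in\{1,\dots,l\}^+$.

Fix $B_0$ and maps $\rho\colon\{1,\dots,k\}\to N$ and $\sigma\colon\{1,\dots,l\}\to N$. Define
$$
\begin{aligned}
I&=\{r_1\cdots r_m\mid g'(B_0[r_1,j]\cdots B_0[r_m,j])=\sigma(j)\text{ for all }j\le l\},\\
J&=\{s_1\cdots s_n\mid g(B_0[i,s_1]\cdots B_0[i,s_n])=\rho(i)\text{ for all }i\le k\},
\end{aligned}
$$
where $m,n\ge1$. Both languages are effectively regular. Apply $\rho$ and $\sigma$ letter by letter. Then $R_k$ is the union of the sets $\rho(I)\times\sigma(J)$ over the finitely many choices of $B_0,\rho,\sigma$.

Encoding $(u,v)$ as $u\#v$ makes each $R_k$ a regular language, so we can decide whether $R_k=R_{k+1}$. By Lemma 5.5 this equality holds for some $k\ge1$, and we search for the first such $k$.

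It remains to show that $R=R_k$ for this $k$. We use induction on the number of rows of a matrix, the case of one row being trivial. In a larger matrix, replace all rows but the last by a matrix with the same margins and at most $k$ distinct rows. This does not change the margins of the whole matrix, which now has at most $k+1$ distinct rows. So its margins lie in $R_{k+1}=R_k$. ∎

### 5.3. Cutting a structure in two

We return to the data $T,N,h,P$ of Lemma 4.1, with $N$ completely regular. We apply Theorem 5.6 to the morphisms given by $g(\tau)=h(\tau)$ and $g'(\tau)=h(\tau^{-1})$. The following definition says that a structure can serve as one side of a cut with a prescribed margin.

**Definition 5.7.** A structure with elements $a_1<\dots<a_m$ is a *left half* for $u_1\cdots u_m\in N^+$ if, for all $i$:

- (L1) $h(\mathrm{row}(a_i))\,u_i\in P$;
- (L2) every type in the content of $u_i$ contains $x<y$ and gives $x$ the 1-type of $a_i$;
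- (L3) some type in the content of $u_i$ contains $+1(x,y)$ if and only if $i=m$.

A structure with elements $b_1<\dots<b_n$ is a *right half* for $v_1\cdots v_n\in N^+$ if, for all $j$:

- (R1) $v_j\,h(\mathrm{row}(b_j))\in P$;
- (R2) every type in the content of $v_j$ gives $x$ the 1-type of $b_j$;
- (R3) if $j>1$, no type in the content of $v_j$ contains $+1(y,x)$.

**Lemma 5.8.** *Let $w,w'$ be non-empty words of 1-types. Then $ww'\in W$ if and only if, for some $(u,v)\in R$, $w$ is the word of a left half for $u$ and $w'$ is the word of a right half for $v$.*

*Proof.* Take a good structure with word $ww'$. Split it into the substructure on its first $|w|$ elements $a_i$ and the substructure on the remaining elements $b_j$. Let $(u,v)$ be the margins of the matrix $B[i,j]=\mathrm{tp}(a_i,b_j)$. The row of $a_i$ in the whole structure is its row in the left part followed by row $i$ of $B$. The row of $b_j$ is column $j$ of $B$, with all types inverted, followed by its row in the right part. This gives (L1) and (R1). The other conditions follow from Lemma 4.1(2).

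Conversely, take the two halves and any matrix $B$ with margins $(u,v)$. Place the left half before the right half and set $\mathrm{tp}(a_i,b_j)=B[i,j]$. This type belongs to the content of $u_i$, and its inverse belongs to the content of $v_j$. By (L2) and (R2), it agrees with the order and with both 1-types.

By (L3) and (R3), only the entry $B[m,1]$ can contain $+1(x,y)$. By (L3), some entry of row $m$ does contain it. So the successor is also interpreted correctly, and we obtain a structure with word $ww'$. It is good by (L1) and (R1). ∎

**Proposition 5.9.** *If $N$ is completely regular, then $W$ is regular and its emptiness is decidable.*

*Proof.* Compute $R=\bigcup_{i\le q}K_i\times K'_i$ by Theorem 5.6. Let $U_i$ be the set of words of left halves for members of $K_i$. Let $V_i$ be the set of words of right halves for members of $K'_i$. By Lemma 5.8, for non-empty $w$ and $w'$,
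$$ww'\in W\iff w\in U_i\text{ and }w'\in V_i\text{ for some }i\le q.$$
So the residual $\{w'\mid ww'\in W\}$ of a non-empty word $w$ is determined by the set $\{i\mid w\in U_i\}$ and by whether $w\in W$. Hence $W$ has at most $2^{q+1}+1$ residuals, and it is regular.

If $W$ is non-empty, it therefore contains a word of length at most $2^{q+1}$. It suffices to check whether some structure of at most this size is good. ∎

## 6. Main theorem

**Theorem 6.1.** *Let $\mathcal L$ be a set of languages.*

1. *Suppose that all languages in $\mathcal L$ are regular and none detects uniqueness. Then finite satisfiability of $\mathrm{FO}^2(\mathcal L)$ is decidable, and $\mathrm{FO}^2(\mathcal L)$ describes exactly the regular languages.*
2. *Suppose that all languages in $\mathcal L$ are regular and commutative, and one of them detects uniqueness. Then finite satisfiability is Ackermann-complete, and $\mathrm{FO}^2(\mathcal L)$ describes exactly the languages of multicounter automata.*
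3. *Suppose that some language in $\mathcal L$ detects uniqueness, and some language in $\mathcal L$ is non-commutative or non-regular. Then finite satisfiability is undecidable, and $\mathrm{FO}^2(\mathcal L)$ describes every recursively enumerable language.*

*The three cases are exhaustive if all languages in $\mathcal L$ are regular, and also if one of them detects uniqueness. The lower bounds use at most two fixed languages from $\mathcal L$.*

*Proof.* (1) Lemma 4.1 and Proposition 5.9 give decidability. They also show that described languages are regular, since regularity is preserved by renaming and erasing letters. The converse was noted in Section 3.1.

(2) Lemma 4.1 and Proposition 4.6 give an elementary reduction to emptiness of multicounter automata. Renaming and erasing the input letters of the automaton gives an automaton for the described language. In a regular language every word has finite order, so Proposition 3.2 gives the converse of both statements.

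(3) If some word has infinite order in some language of $\mathcal L$, apply Proposition 3.5. Otherwise uniqueness is detected by a word of finite order. Moreover, every commutative language in $\mathcal L$ is then regular, because a commutative monoid generated by finitely many elements of finite order is finite. So some language in $\mathcal L$ is non-commutative, and Proposition 3.3 applies. ∎

The language of $\exists^{\ge2}$ detects uniqueness, and the languages of all counting quantifiers are regular and commutative. This gives the following conclusion.

**Corollary 6.2.** *For an arbitrary language $L$, finite satisfiability of $\mathrm C^2(\{L\})$ is decidable if and only if $L$ is regular and commutative. In that case it is Ackermann-complete.*

If $L$ is regular and commutative, the truth of a formula $Q_L\,y\,[\dots]$ depends only on the numbers of witnesses of its clauses, up to a fixed threshold and period. So the decidable quantifiers in Corollary 6.2 are Boolean combinations of counting and modulo counting quantifiers.

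**Remark 6.3.** Corollary 6.2 remains true if each element may emit at most one letter, as with ordinary relativised Lindström quantifiers. Lemma 3.1 is not needed, since counting is built in. A non-commutative language has two letters that do not commute in its syntactic monoid, and a commutative non-regular language has a letter of infinite order. The fixed words $u,v$ in Proposition 3.3 can be emitted letter by letter, by reserving the first $|u|$ and the last $|v|$ elements for them.

## 7. Conclusion

We have classified finite satisfiability of two-variable logic over ordered structures for all sets of regular quantifiers $Q_L$, and for all quantifiers $Q_L$ added to $\mathrm C^2$. For regular quantifiers, the ability to detect a unique witness is exactly what takes the logic beyond finite automata. A logic with this ability is decidable only if its quantifiers are regular and ignore the order of their witnesses.

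Two questions remain open. The first is the complexity of the completely regular case. An elementary bound on $k$ in Theorem 5.6 would make our algorithm elementary, but we have proved no such bound. The second concerns non-regular languages that do not detect uniqueness, used without counting. The word problem of an infinite finitely generated periodic group is an example, and we do not know whether any such quantifier gives a decidable logic.
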